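\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\EX{\mathrm{E}}
\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}
\newcommand\bp{\mathbf{p}}

\title{Peres Algorithm by Counting Cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Peres algorithm turns independent tosses of a biased coin into fair bits, at a
rate that tends to the entropy of the coin.  We prove both facts by one short
induction.  It cuts the inputs into sets on which the output is uniform, and
counts these sets as it goes.  The count shows that, for $n$ tosses, the
expected output falls short of the entropy by at most $12n^{0.793}$ bits.  We
also treat Pae's recursions, which are defined by a tree with the base
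function at its leaves.  The same partition shows that their outputs are
fair.  A separate short argument shows that they reach the entropy under a
condition on the base function, met by all of Pae's base functions.  An
example shows that the condition cannot simply be dropped.
\end{abstract}

\section{Introduction}
Suppose that a coin shows 0 with an unknown probability $p$, and 1 with
probability $q=1-p$.  Von Neumann~\cite{vN} observed that 01 and 10 are
equally likely, so that a fair bit can be read from every unequal pair of
tosses.  This yields $pq$ bits per toss, well short of the entropy
$H(p)=-p\lg p-q\lg q$.  Elias~\cite{elias} showed that the gap can be closed,
and Peres~\cite{peres} closed it by recycling what von Neumann's rule throws
away.

Cut a bit string $x$ into consecutive pairs, ignoring the last bit if the
length is odd.  Form three strings $\Psi_1(x)$, $u(x)$ and $v(x)$ by replacing
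each pair as follows, where $\lambda$ is the empty string:
\[
\begin{array}{c|cccc}
\hline
\text{pair}&00&01&10&11\\
\hline
\Psi_1&\lambda&0&1&\lambda\\
u&0&1&1&0\\
v&0&\lambda&\lambda&1\\
\hline
\end{array}
\]
With $*$ for concatenation, the {\em Peres function} is given by
$\Psi(\lambda)=\lambda$ and
\[
\Psi(x)=\Psi_1(x)*\Psi(u(x))*\Psi(v(x)).
\]
Let $X$ consist of $n$ independent tosses.  Peres's theorem has two parts.
First, $\Psi$ is {\em extracting}: for all $n$ and $p$, strings of equal
length are equally likely as values of $\Psi(X)$.  Second, $\Psi$ is {\em
asymptotically optimal\/}: $\EX|\Psi(X)|/n\to H(p)$ for every $p$.

Peres proves the first part by induction.  For the second, he truncates the
recursion at a fixed depth and finds a recurrence for the output rates.  Their
limit solves a functional equation in $p$, the entropy solves it too, and a
further argument shows that the two solutions agree.  Pae~\cite{pae18} derives
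the induction and the equation from a {\em binarization tree}, through a
structure lemma and an entropy lemma, and finds many more recursions of the
same kind.

The work closest to ours is a recent proof by Garivier~\cite{garivier}, which
avoids the functional equation.  He extends the algorithm to an invertible
transform that also returns a string of residual bits, and shows that the
residuals form a prefix code.  A charge identity over the whole recursion tree,
together with the Cauchy--Schwarz inequality, shows that every residual has few
ones.  Encoding the gaps between these ones then bounds the number of
residuals.  The expected loss comes out as $O(n^\beta\log n)$, where
$\beta=\frac12\lg3<0.793$, and a refinement lowers the exponent to $0.773$.

We show that the induction for the first part of the theorem also proves the
second, if one counts the pieces that it produces.  The count adds one line to
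the inductive step.  It needs no rate recurrence and no functional equation.
It also needs no residual, and hence no decoder, charge identity, sparsity
theorem or gap code.  It bounds the loss by $12n^\beta$, and covers the
truncated functions at the same time.  The plan of bounding the loss by a
number of pieces, and the Cauchy--Schwarz weights that give $\beta$, are
in~\cite{garivier}.  What is new is the inductive hypothesis of
Lemma~\ref{lem:count}, which bounds that number directly.

We then turn to the other recursions of~\cite{pae18}.  Their optimality is
inferred there from the fact that the entropy solves the functional equation.
This fact alone is not enough, as we show by an example.  We supply the missing
step under a condition that holds for every base function in~\cite{pae18}.

\section{Cubes and Peres Algorithm}\label{sec:peres}
This section contains the whole proof of Peres's theorem, which is Theorems~6
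and~7 of~\cite{pae18}.  A ``partition lemma'' says what has to be counted, and
a ``counting lemma'' counts it.  About entropy we use only the chain rule and
the fact that a variable with $N$ values has entropy at most $\lg N$.

\subsection{Extracting Functions and Cubes}
\begin{definition}
Let $f$ map bit strings to bit strings.  A set $Q$ of strings is an {\em
$f$-cube} if its members are rearrangements of one another and $f$ maps $Q$
bijectively onto $\{0,1\}^d$ for some $d\ge0$.
\end{definition}
\noindent
Such sets go back to Elias~\cite{elias}.  The next lemma is known;
compare~\cite{pae15} and \cite[Theorems 10 and 12]{garivier}.

\begin{lemma}[Partition Lemma]\label{lem:partition}
If $\{0,1\}^n$ is a disjoint union of $N$ $f$-cubes, then $f$ is extracting on
$\{0,1\}^n$, and
\[
0\le nH(p)-\EX|f(X)|\le\lg N.
\]
\end{lemma}
\begin{proof}
Let $Q$ be the cube that contains $X$.  Rearrangements have equal probability,
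so, given $Q$, the input is uniform on $Q$ and the output is uniform on the
strings of length $\lg|Q|$.  Hence $f$ is extracting, and
$nH(p)=H(X)=H(Q)+H(X\mid Q)=H(Q)+\EX|f(X)|$.
\end{proof}

\subsection{Counting the Cubes}
Following Peres, truncate the recursion at depth $\nu$:
\[
\Psi_0(x)=\lambda,\qquad
\Psi_{\nu+1}(x)=\Psi_1(x)*\Psi_\nu(u(x))*\Psi_\nu(v(x)).
\]
Since $u$ and $v$ at least halve the length, and a single bit gives no output,
$\Psi_\nu(x)=\Psi(x)$ whenever $|x|<2^{\nu+1}$.

Write $S_{n,k}$ for the set of $n$-bit strings with $k$ ones.  Put
$\kappa=\sqrt{3/2}$ and, for real $n\ge0$,
\[
\alpha_\nu(n)=\kappa^\nu\bigl(2\sqrt{n/2^\nu}+5\bigr)-5.
\]
This is nonnegative and increasing in $n$.  It is chosen so that
$\alpha_0(n)=2\sqrt n$ and, as $5\kappa\ge6$,
\begin{equation}\label{eq:alpha}
1+\kappa\,\alpha_\nu(n/2)\le\alpha_{\nu+1}(n).
\end{equation}

\begin{lemma}[Counting Lemma]\label{lem:count}
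For all $\nu\ge0$ and $0\le k\le n$, the set $S_{n,k}$ is a disjoint union of
at most $\exp\bigl(\alpha_\nu(n)\sqrt k\bigr)$ $\Psi_\nu$-cubes.
\end{lemma}
\begin{proof}
We use induction on $\nu$.  Single strings are $\Psi_0$-cubes, and their number
is
\[
\binom nk\le\frac{n^k}{k!}\le\biggl(\frac{(\sqrt{nk})^k}{k!}\biggr)^2
\le e^{2\sqrt{nk}},
\]
because $k!\le k^k$ and $t^k/k!\le e^t$ for $t\ge0$.

Now pass from $\nu$ to $\nu+1$, and let $h=\lfloor n/2\rfloor$.  If
$x\in S_{n,k}$ has $j$ unequal pairs, $i$ pairs 11, and
$\varepsilon\in\{0,1\}$ unpaired ones, then
\[
k=j+2i+\varepsilon.
\]
So $j$ determines $i$ and $\varepsilon$.  Sort $S_{n,k}$ by the value of $j$
into at most $k+1$ nonempty groups.  The map $x\mapsto(\Psi_1(x),u(x),v(x))$ is
a bijection from group $j$ onto
\[
\{0,1\}^j\times S_{h,j}\times S_{h-j,i}.
\]
Indeed, $u(x)$ says where the unequal pairs are, $\Psi_1(x)$ fills them in, and
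$v(x)$ fills in the equal pairs.

Cut $S_{h,j}$ and $S_{h-j,i}$ into $\Psi_\nu$-cubes by the inductive
hypothesis.  For a cube $Q$ of the first set and a cube $Q'$ of the second, the
strings corresponding to $\{0,1\}^j\times Q\times Q'$ form a
$\Psi_{\nu+1}$-cube: the three parts of the output have fixed lengths and take
each combination of values once.  With $\alpha=\alpha_\nu(n/2)$, the number of
cubes obtained from all groups is at most
\[
(k+1)\max_{j+2i\le k}e^{\alpha(\sqrt j+\sqrt i)}\le e^{(1+\kappa\alpha)\sqrt k}.
\]
Here we used $k+1\le e^{\sqrt k}$ and the Cauchy--Schwarz inequality
$\sqrt j+\sqrt i\le\sqrt{1+\frac12}\,\sqrt{j+2i}$.  Now apply~\eqref{eq:alpha}.
\end{proof}

For example, $S_{3,1}=\{001\}\cup\{010,100\}$ and
$S_{3,2}=\{110\}\cup\{011,101\}$ each consist of two $\Psi$-cubes.  The set
$S_{6,2}$ falls into two groups, and its 15 strings into four cubes:
\[
\begin{array}{c|c|c|c}
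\hline
j&i&\text{image of the group}&\text{sizes of the cubes}\\
\hline
0&1&\{\lambda\}\times S_{3,0}\times S_{3,1}&1,\ 2\\
2&0&\{0,1\}^2\times S_{3,2}\times S_{1,0}&4,\ 8\\
\hline
\end{array}
\]

\subsection{Peres's Theorem}
\begin{theorem}\label{thm:extracting}
The Peres function $\Psi$ and all its truncations $\Psi_\nu$ are extracting.
\end{theorem}
\begin{proof}
For $\Psi_\nu$, combine the two lemmas.  On inputs of a given length, $\Psi$
equals some $\Psi_\nu$.
\end{proof}

\begin{theorem}\label{thm:optimal}
The Peres function is asymptotically optimal.  More precisely, for $n\ge1$
independent tosses of any bias $p$, and any $\nu\ge0$,
\begin{align}
0\le nH(p)-\EX|\Psi_\nu(X)|&\le3\bigl(\sqrt3/2\bigr)^\nu n+8\kappa^\nu\sqrt n,
  \label{eq:truncated}\\
0\le nH(p)-\EX|\Psi(X)|&\le12n^\beta,\qquad\beta=\tfrac12\lg3.
  \label{eq:full}
\end{align}
\end{theorem}
\begin{proof}
Sum the counting lemma over the $n+1\le e^{\sqrt n}$ values of $k$.  This cuts
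$\{0,1\}^n$ into $N$ $\Psi_\nu$-cubes, where
\[
\lg N\le(\lg e)\bigl(\alpha_\nu(n)+1\bigr)\sqrt n
\le\tfrac32\bigl(2\sqrt{n/2^\nu}+5\bigr)\kappa^\nu\sqrt n.
\]
The partition lemma gives~\eqref{eq:truncated}.  For $\nu=\lfloor\lg n\rfloor$
we have $\Psi_\nu(X)=\Psi(X)$, $n/2^\nu<2$ and $\kappa^\nu\sqrt n\le n^\beta$.
Since $\frac32(2\sqrt2+5)<12$, we get~\eqref{eq:full}.
\end{proof}

By~\eqref{eq:truncated}, the limiting output rate at depth $\nu$ is within
$3(\sqrt3/2)^\nu$ of $H(p)$.  So these rates tend to the entropy, uniformly in
$p$; their convergence is the form of optimality considered
in~\cite{peres,pae18}.  We have not tried to make~\eqref{eq:full} sharp.  For a
fair coin, the true exponent is $\lg\frac{1+\sqrt5}2\approx0.694$~\cite{lly}.

\section{Recursions Defined by Trees}\label{sec:trees}
We now consider the Peres-style recursions of~\cite{pae15,pae18}.  The
partition into cubes carries over to them.  The count above used the identity
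$k=j+2i+\varepsilon$, which is special to pairs of bits, so for optimality we
argue differently.

\subsection{Trees of Cubes}
Let the source be i.i.d.\ with distribution $\bp$ on $\cA=\{0,\dots,m-1\}$,
where $m\ge2$, and let the output alphabet $\cB$ have $D\ge2$ letters.  In this
section a cube is mapped onto some $\cB^d$, and entropies are taken to base
$D$.  The partition lemma holds with the same proof, with $\log_D$ in place of
$\lg$.

Fix a block length $b\ge2$, a base function $\Psi_1\colon\cA^b\to\cB^*$, and a
partition of $\cA^b$ into $\Psi_1$-cubes.  A {\em tree of cubes} is a rooted
tree whose leaves are these cubes.  Each of its internal nodes $1,\dots,l$ has
at most $m$ branches, labeled with distinct letters of $\cA$.  Every block
follows a path from the root to the leaf that contains it.  Let $u_i$ send a
block to the label of the branch it takes at node $i$, or to $\lambda$ if its
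path misses that node.  The trees of the algorithms in~\cite{pae18} take this
form when the subtrees that compute the base function are contracted to leaves.

Apply $\Psi_1,u_1,\dots,u_l$ to a string block by block, ignoring a final
incomplete block.  Define $\Psi(\lambda)=\lambda$ and
\begin{equation}\label{eq:general}
\Psi(x)=\Psi_1(x)*\Psi(u_1(x))*\dots*\Psi(u_l(x)),
\end{equation}
and define the truncations $\Psi_\nu$ as before.

\begin{theorem}\label{thm:tree-extracting}
For every tree of cubes and every $n$, the set $\cA^n$ is a disjoint union of
$\Psi$-cubes.  Hence $\Psi$ is extracting and $\EX|\Psi(X)|\le nH(\bp)$.  The
same holds for each $\Psi_\nu$, and also if some of the recursive calls
in~\eqref{eq:general} are omitted.
\end{theorem}
\noindent
The proof is the induction of Lemma~\ref{lem:count} without the count.  It is
written out in the Appendix.

\subsection{Asymptotic Optimality}
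We ask that the base function respond to a single rare letter:
\begin{equation}\label{eq:condition}
\text{for all distinct $a,c\in\cA$, some rearrangement $y$ of $a^{b-1}c$ has
$\Psi_1(y)\ne\lambda$.}
\end{equation}

\begin{theorem}\label{thm:tree-optimal}
Suppose that a tree of cubes satisfies~\eqref{eq:condition} and that no call
in~\eqref{eq:general} is omitted.  Then, for every $\bp$,
\[
\lim_{n\to\infty}\frac{\EX|\Psi(X)|}n
=\lim_{\nu\to\infty}\lim_{n\to\infty}\frac{\EX|\Psi_\nu(X)|}n=H(\bp).
\]
\end{theorem}
\begin{proof}
We begin with the rate computation of Peres and Pae.  Let $P_i$ be the
probability that a block passes through node $i$, and $\pi_i$ the conditional
distribution of the branch it takes there.  Let $r(\bp)$ be the expected length
of $\Psi_1$ on one block, divided by $b$.  For functions $f$ on distributions,
define the positive linear operator
\[
(Lf)(\bp)=\frac1b\sum_{i:\,P_i>0}P_i\,f(\pi_i).
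\]
The probability of a block $y$ is the product of the branch probabilities along
its path, times $D^{-|\Psi_1(y)|}$.  Taking $-\log_D$ and averaging gives
\begin{equation}\label{eq:fixed}
H=r+LH.
\end{equation}
Next, for fixed $\nu$ and $\bp$,
\begin{equation}\label{eq:rate}
\EX|\Psi_\nu(X)|=n\,(H-L^\nu H)(\bp)+O(1).
\end{equation}
This is trivial for $\nu=0$.  Given its length, $u_i(X)$ is i.i.d.\ with
distribution $\pi_i$, and its mean length is $\lfloor n/b\rfloor P_i$.  So
if~\eqref{eq:rate} holds at depth $\nu$ for all distributions, the coefficient
of $n$ at depth $\nu+1$ is $r+L(H-L^\nu H)=H-L^{\nu+1}H$, and the error is
again bounded.

Put $\delta_\nu=(L^\nu H)(\bp)\ge0$.  Since $|\Psi_\nu(x)|\le|\Psi(x)|$ and
$\EX|\Psi(X)|\le nH(\bp)$, it remains to show that $\delta_\nu\to0$.
By~\eqref{eq:fixed}, $\delta_\nu-\delta_{\nu+1}=(L^\nu r)(\bp)\ge0$, so we
compare $H$ with $r$.

In any distribution, let $a$ be a most likely letter and $t=1-p_a$.  Then
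$p_a\ge1/m$, and some $c\ne a$ has $p_c\ge t/m$.  Thus~\eqref{eq:condition}
gives $r\ge t/(bm^b)$.  Let $s\ge1$.  For the letter $a$ use
$-p_a\ln p_a\le t$.  For the others use $-z\ln z\le sz+e^{-s}$, which follows
from $\ln(e^{-s}/z)\le e^{-s}/z$.  We get $H\ln D\le(s+1)t+me^{-s}$, and
therefore
\[
H\le C(s\,r+e^{-s})
\]
for all distributions and all $s\ge1$, with $C$ depending only on $m$, $b$ and
$D$.  Apply $L^\nu$ with $s=l\nu$, where $\nu\ge1$.  Since $L^\nu1\le l^\nu$
and $le^{-l}\le e^{-1}$,
\[
\delta_\nu\le Cl\nu\,(\delta_\nu-\delta_{\nu+1})+Ce^{-\nu}.
\]
If $\delta_\nu$ decreased to a limit $\delta>0$, we would have
$\delta_\nu-\delta_{\nu+1}\ge\delta/(2Cl\nu)$ for all large $\nu$.  These
differences have a finite sum and the harmonic series does not, so $\delta=0$.
\end{proof}

\subsection{Dice, Longer Blocks and Roulette}
Condition~\eqref{eq:condition} does not involve the shape of the tree, and it
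is immediate for the base functions of~\cite{pae18}.

For dice with three, four or any number of faces, $b=2$ and the cubes are
$\{aa\}$ and $\{ac,ca\}$, so every unequal pair gives a bit.  In the 3-bit
algorithm, the cubes with output are $\{001,010\}$ and $\{011,101\}$, one for
each choice of the rare letter.  In the 4-bit algorithm, Elias's function cuts
the nonconstant blocks into cubes of sizes 4, 4, 2 and 4, all of which give
output.  In Dijkstra's roulette~\cite{dijkstra}, $m=2$ and $b=D$ is prime, and
the rotations of any nonconstant block form a cube with one output letter.

In each case, every tree over these cubes defines an extracting and
asymptotically optimal function, provided that all its internal nodes are used
in~\eqref{eq:general}.

\subsection{A Tree That Is Not Optimal}
Take $m=D=2$ and $b=3$.  Let $\Psi_1(011)=0$ and $\Psi_1(101)=1$, with no
output on the other six blocks, so that there are seven cubes.  Let the tree be
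a path of six internal nodes that follows the 0-branches down to the leaf
$\{000\}$, with the other six cubes on the 1-branches.

A nonzero block puts exactly one 1 into the strings $u_1(x),\dots,u_6(x)$ taken
together, and 000 puts none.  A block that also gives an output bit contains
two ones.  Writing $w$ for the number of ones, we have
\[
|\Psi_1(x)|+\sum_iw(u_i(x))\le w(x).
\]
By induction on the length, $|\Psi(x)|\le w(x)$.  For a fair coin the rate is
thus at most $1/2$, while the entropy is 1.  Yet the base function has a
positive rate for all $0<p<1$, and the fixed-point equation~\eqref{eq:fixed}
holds.  So Theorem~\ref{thm:tree-optimal} is false if~\eqref{eq:condition} is
deleted.

\section*{Appendix: The Proof of Theorem~\ref{thm:tree-extracting}}
On inputs of a given length, $\Psi$ equals some $\Psi_\nu$, so it is enough to
cut $\cA^n$ into $\Psi_\nu$-cubes for all $n$ and $\nu$.  For $\nu=0$, take
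single strings.  To pass from $\nu$ to $\nu+1$, group the strings $x\in\cA^n$
by their ignored tail and by the letter counts of each $u_i(x)$.  Fix a group
$G$ and a member $x$.  Let $j=|\Psi_1(x)|$, and let $S_i$ be the set of
rearrangements of $u_i(x)$.  We claim that $G$ consists of rearrangements of
$x$, and that $(\Psi_1,u_1,\dots,u_l)$ maps $G$ bijectively onto
\[
\cB^j\times S_1\times\dots\times S_l.
\]

Given $y_i\in S_i$ for each $i$, send the block positions
$1,\dots,\lfloor n/b\rfloor$ down the tree.  The positions that reach node $i$,
taken in increasing order, follow the branches spelled by $y_i$.  Because $y_i$
and $u_i(x)$ have the same letter counts, we see from the root downward that
every node and leaf receives as many positions as it does for $x$.  In
particular, each $y_i$ has exactly the length needed.

A string $x'\in\cA^n$ with the same tail as $x$ has $u_i(x')=y_i$ for all $i$
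if and only if each of its blocks lies in the leaf reached by its position.
The leaves are $\Psi_1$-cubes, and each is used as often as in $x$.  So these
strings $x'$ are rearrangements of $x$, and $\Psi_1$ maps them bijectively onto
$\cB^j$.  This proves the claim.

By the inductive hypothesis, cut each $S_i$ into $\Psi_\nu$-cubes; if the $i$th
call is omitted, cut $S_i$ into single strings instead.  For every choice of
pieces $Q_i\subseteq S_i$, the members of $G$ corresponding to
$\cB^j\times Q_1\times\dots\times Q_l$ form a $\Psi_{\nu+1}$-cube, and these
cubes partition $G$.  The remaining assertions follow from the partition lemma.
\qed

\end{document}
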